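# Percolation on Missingness Graphs Determines the Cost of Recovering Probabilistic and Causal Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A query that is recoverable from missing data can be estimated consistently, but recoverability does not say how many records this takes. We answer that question graph by graph. We consider any sparse missingness graph in which no variable lies in the Markov blanket of its own indicator, and assume only the blanket independences and response probabilities in $[\delta,1-\delta]$. We show that the minimax error of a marginal or a covariate-adjusted causal effect is governed, at every sample size, by the size of one percolation cluster in the graph. The upper and lower bounds are the same functional, evaluated at $\delta/8$ and at $8\delta$. This gives necessary and sufficient graphical conditions for recovery at the parametric rate, at a polynomial rate, and with a sample size independent of the number of variables. In an infinite graph, a query is recoverable for every $\delta$ if and only if the critical probability of percolation equals one.

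## 1 Introduction

Studies that measure many variables rarely contain a complete record. Mohan et al. [2013] and Mohan and Pearl [2014] showed how to read from a missingness graph that a query can be recovered even when data are missing not at random. Nabi et al. [2020] completed this theory for the joint law of the variables and their missingness indicators. The general recovery formulas, however, reweight complete records, whose probability falls exponentially with the number of variables. An analyst who has been told that an effect is recoverable still does not know whether a feasible study could estimate it.

This paper reads that answer from the graph as well. To correct for a missing variable, one needs the variables on which its missingness depends. If one of those is missing too, one needs the variables on which its missingness depends, and so on. Let $C$ be the set of missing variables reached in this way from the query, when each variable is missing independently with probability $1-\delta$. Define

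$$F_n(\delta)=\mathbb E_\delta\min\{1,\ \delta^{-|C|}/n\}.$$

We prove that the minimax mean squared error from $n$ records satisfies

$$c_1\,F_n(8\delta)\ \le\ \mathrm{MSE}_n(\delta)\ \le\ c_2\,F_n(\delta/8). \tag{1}$$

The constants do not depend on $n$ or on the graph, beyond a bound on its degree. The dependencies may overlap and form cycles in any way. The upper bound allows an unknown mechanism with interacting indicators. The lower bound holds even when the mechanism is known.

Section 2 sets out the model. Section 3 gives the estimator behind the upper bound, and Section 4 gives the lower bound. Section 5 derives the graphical criteria, Section 6 treats causal queries, and Section 7 applies the results to longitudinal and spatial studies. Sections 8 and 9 discuss earlier work and conclude. Proofs are in the appendix.

## 2 Missingness Graphs and the Cost of Recovery

We follow the notation of Mohan and Pearl [2014]. The substantive variables $V$ consist of fully observed variables $V_o$ and partially observed variables $V_m=\{V_i:i\in I\}$. We call the elements of $I$ *sites*. The set $I$ may be finite or countably infinite. The indicator $R_i$ equals 1 when $V_i$ is missing. A record $D$ shows $V_o$, $R$, and every $V_i$ with $R_i=0$, and its law is the manifest distribution. For $S\subseteq I$, write $J_S=\mathbf 1\{R_i=0\text{ for all }i\in S\}$.

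Let $G$ be an m-graph over $V\cup R$, possibly with bi-directed edges and with proxy variables omitted. The Markov blanket $Mb(R_i)$ consists of the nodes adjacent to $R_i$ or joined to it by a collider path. It separates $R_i$ from all other nodes (Richardson [2003]). We assume throughout that

$$V_i\notin Mb(R_i)\qquad\text{for all }i. \tag{2}$$

Every graph in Theorem 2 of Mohan and Pearl [2014] satisfies (2). For finite graphs, (2) is necessary and sufficient for identifying $P(V,R)$ (Nabi et al. [2020]).

**Definition 1 (Blanket model).** *For $0<\delta\le1/8$, the model $\mathcal M_\delta(G)$ consists of all laws of $(V,R)$ such that:*

1. *every configuration of finitely many substantive variables has positive probability;*
2. *each $P(R_i=0\mid V,R_{-i})$ is a function of $Mb(R_i)$ with values in $[\delta,1-\delta]$.*

The law of $V$ is otherwise unrestricted. When $G$ is finite and its indicators have only substantive parents, this is the usual nonparametric model of $G$. In general it contains every law compatible with $G$ that meets the positivity conditions, so our upper bounds hold for all such laws. Our lower bounds refer to $\mathcal M_\delta(G)$.

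The query is $P(Q=q)$ for a finite set $Q\subseteq V$. Let $A=\{i:V_i\in Q\}$, which we assume is nonempty. We also assume:

- Each $Mb(R_i)$ has at most $d$ nodes, and each $V_j\in V_m$ lies in at most $d$ of these blankets.
- Each variable has between 2 and $\kappa$ values.
- For the lower bounds only, each partially observed variable outside $Q$ has at least $2^d$ values.

The query is *recoverable* in $\mathcal M_\delta(G)$ if some estimator is consistent under every law in the model. With the infimum taken over estimators based on $n$ independent records, put

$$\mathrm{MSE}_n(\delta)=\inf_{\hat\theta}\ \sup_{P\in\mathcal M_\delta(G)}E_P\big(\hat\theta-P(Q=q)\big)^2 .$$

### 2.1 Clusters

Let $N(i)=\{j\in I:V_j\in Mb(R_i)\}$ and $N(T)=\bigcup_{i\in T}N(i)$. Let $H$ be the directed graph on $I$ with an arrow from $i$ to each $j\in N(i)$. It may have cycles.

**Definition 2 (Cluster).** *Given a set $\omega\subseteq I$ of missing sites, $C(\omega)$ is the set of sites reached from $A\cap\omega$ by directed paths of $H$ that lie inside $\omega$. A set $T$ is a cluster if $C(T)=T$. Its hull is $K(T)=A\cup N(T)$.*

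The empty set is a cluster. Every cluster $T$ satisfies $T\subseteq K(T)$ and

$$C(\omega)=T\iff\omega\cap K(T)=T. \tag{3}$$

We write $C$ for the cluster of the missing sites. We write $\mathbb P_\delta$ and $\mathbb E_\delta$ for *site percolation*, in which each site is missing independently with probability $1-\delta$. The functional $F_n(\delta)$ of Section 1 depends on the problem only through $H$ and $A$, and it is nonincreasing in $\delta$. Finally, $M\le\infty$ denotes the number of sites reachable from $A$ in $H$, including $A$.

## 3 Recovering Probabilistic Queries by Cluster Weighting

Complete-case weighting compares every missingness pattern with the complete pattern. We instead compare a pattern with the one obtained by filling in its cluster only. For finite $T$, define

$$o_i=\frac{P(R_i=1\mid V,R_{-i})}{P(R_i=0\mid V,R_{-i})},\qquad w_T=\frac{P(R_T=1\mid V,R_{-T})}{P(R_T=0\mid V,R_{-T})},$$

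with $w_\emptyset=1$. Switching the indicators in $T$ from 0 to 1, one at a time, expresses $w_T$ as a product of $|T|$ odds $o_i$. The partially observed variables in this product all belong to sites of $N(T)$. They are therefore visible when $J_{K(T)}=1$, and so is $Q$.

**Theorem 1 (Cluster weighting).** *In $\mathcal M_\delta(G)$ every odds function $o_i$ is recoverable, and every finite cluster $T$ satisfies*

$$E[J_{K(T)}\,w_T\mid V]=P(C=T\mid V). \tag{4}$$

*Hence, if $C$ is almost surely finite,*

$$P(Q=q)=\sum_{T\text{ a finite cluster}}E\big[\mathbf 1\{Q=q\}\,J_{K(T)}\,w_T\big].$$

**Example 1.** *Let $I=\{0,-1,-2,\dots\}$, and let $V_{t-1}$ be the only parent of $R_t$. Complete records have probability zero. Nevertheless,*

$$P(V_0=v)=\sum_{k\ge0}E\Big[\mathbf 1\{V_0=v,\ R_0=\dots=R_{-k}=0\}\prod_{j=0}^{k-1}o_{-j}(V_{-j-1})\Big].$$

To obtain an estimator, keep only the clusters in

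$$\mathcal T_m=\{T\text{ a cluster}:\ |T|\le m,\ |K(T)|\le2m\}.$$

Estimate the odds from half of the sample, as in Appendix 10.1, and form the products $\hat w_T$. On the other half, average

$$\mathbf 1\{Q=q\}\sum_{T\in\mathcal T_m}J_{K(T)}\,\hat w_T$$

and clip the result to $[0,1]$.

**Theorem 2 (Upper bound).**

*(i) With $m=\min\{M,\lfloor\log n/\log(8/\delta)\rfloor\}$, this estimator has mean squared error at most $c_2F_n(\delta/8)$ throughout $\mathcal M_\delta(G)$. The constant $c_2$ depends only on $d$, $\kappa$ and $\delta$.*

*(ii) If $\mathbb P_\delta(|C|=\infty)=0$, the query is recoverable in $\mathcal M_\delta(G)$.*

## 4 Non-recoverability Criteria

Cluster weighting is only one method. Others might use negative weights, impute missing values, or treat indicators as proxies for their causes. The next theorem shows that on no graph can they gain more than a constant factor in $\delta$ and a constant factor in the error.

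**Theorem 3 (Lower bound).** *For every $G$ and $Q$ as in Section 2:*

*(i) $\mathrm{MSE}_n(\delta)\ge c_1F_n(8\delta)$ for all $n$, where $c_1=4^{-|Q|}/150$.*

*(ii) If $\mathbb P_{8\delta}(|C|=\infty)>0$, two laws in $\mathcal M_\delta(G)$ have the same manifest distribution and different values of $P(Q=q)$.*

*Both statements remain true if the indicators are independent given $V$ and the analyst knows $P(R\mid V)$.*

Theorems 2 and 3 together give (1).

The proof lets each response probability depend on a parity of bits held by the variables in the blanket. From this parity we build a signed variable $\xi_i$ with two properties. Its first two moments are those of a percolation coin. Its conditional mean is zero in any record where site $i$ is observed but one of those bits is missing.

We substitute the $\xi_i$ for the coins in the multilinear polynomial of the event $\{|C|\ge s\}$, and use the result to perturb the law of $V$. By the first property, the effect on the query is a percolation probability. By the second, the perturbation can be seen only in records where a cluster of $s$ sites is fully observed.

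## 5 Necessary and Sufficient Graphical Conditions

In a finite graph, condition (2) guarantees recoverability. In an infinite graph, exactly one further condition is needed. Define the critical probability

$$p_c(H,A)=\sup\{p\in[0,1):\mathbb P_{1-p}(|C|=\infty)=0\}.$$

**Corollary 1.** *$P(Q=q)$ is recoverable in $\mathcal M_\delta(G)$ for every $\delta$ if and only if $p_c(H,A)=1$.*

The same bounds classify families of finite studies.

**Corollary 2.** *Consider any family of finite graphs and queries with $|I|\ge2$ and with $d$, $\kappa$ and $|Q|$ bounded. In each row below, the statistical property holds for every $\delta$ if and only if the graphical property holds for every $\delta$. All properties are uniform over the family, with constants that may depend on $\delta$.*

| Statistical property | Graphical property, under $\mathbb P_\delta$ |
|---|---|
| $\mathrm{MSE}_n=O(1/n)$ | $M$ is bounded |
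| $\mathrm{MSE}_n=O(n^{-\alpha})$ for some $\alpha>0$ | $\lvert C\rvert$ has an exponential tail |
| $\mathrm{MSE}_n\to0$ | $\lvert C\rvert$ is bounded in probability |
| For each fixed accuracy, $\lvert I\rvert^{O(1)}$ records suffice | $\lvert C\rvert/\log\lvert I\rvert$ is bounded in probability |

Dependence among the indicators does not appear in these criteria. Only the partially observed variables in each blanket matter.

## 6 Recovering Causal Queries

Let $X$ be a treatment, $Y$ an outcome, and $Z$ a finite set that satisfies the back-door criterion, so that

$$P(y\mid do(x))=\sum_zP(y\mid x,z)P(z). \tag{5}$$

Any of these variables may be partially observed. Take $Q=\{X,Y\}\cup Z$.

**Theorem 4.** *Fix $0<\gamma\le1/4$, and restrict $\mathcal M_\delta(G)$ to laws with $P(x\mid z)\ge\gamma$ for all $z$. The minimax mean squared error for (5) satisfies (1), with positive constants that depend only on $d,\kappa,\delta,\gamma$ and $|Q|$. Corollaries 1 and 2 also hold for (5).*

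In the laws used for the lower bound, $X$ is independent, given $Z$, of all other substantive variables except $Y$. Randomizing the treatment therefore does not remove the obstacle.

**Example 2.** *Consider a randomized trial in which $X$ is fully observed. Under simple attrition (Mohan and Pearl [2014]), $Y$ is the only partially observed variable. If (2) holds, then $M=1$ and the effect is estimable at the parametric rate. If dropout also depends on side effects whose reports can be missing, the cost is set by the cluster that grows from $Y$ through those reports.*

## 7 Longitudinal and Spatial Studies

### 7.1 Longitudinal studies

Extend Example 1 so that response at each wave depends on the preceding $k$ measurements. Once started, the cluster continues until it meets $k$ consecutive observed waves, so

$$\mathbb P_\delta(|C|\ge s)=(1-\delta)(1-\delta^k)^{s-1},\qquad s\ge1.$$

For $\delta<1/2$, summing a geometric series shows that $F_n(\delta)$ is of order $n^{-\alpha(\delta)}$, where $\alpha(\delta)=\log(1-\delta^k)/\log\delta$. For $\delta<1/16$, the minimax error thus lies between constant multiples of $n^{-\alpha(8\delta)}$ and $n^{-\alpha(\delta/8)}$. For fixed $k$, both exponents are of order $\delta^k/\log(1/\delta)$ as $\delta\to0$. A history of unlimited length permits a polynomial rate, but not the parametric one.

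### 7.2 Spatial studies

Let the sites form an $L\times L$ grid, let response at a site depend on the values at adjacent sites, and let $Q$ be the variable at one site. For small $\delta$, the standard Peierls argument (Grimmett [1999]) shows that each site belongs to $C$ with $\mathbb P_{8\delta}$-probability at least $1/2$, uniformly in $L$. Hence $\mathbb P_{8\delta}(|C|\ge L^2/4)\ge1/4$. By Theorem 3,

$$\mathrm{MSE}_n(\delta)\ge 1/2400\qquad\text{whenever }n\le(8\delta)^{-L^2/4}.$$

Theorem 2 of Mohan and Pearl [2014] recovers the whole joint distribution in this graph. Yet a single marginal needs a sample exponential in the number of variables. No method improves on complete-case weighting by more than a constant factor in the exponent.

More generally, let $H$ be infinite, connected, symmetric and vertex-transitive. If its balls grow at most linearly, it has infinitely many disjoint cutsets of bounded size, so $p_c=1$. Otherwise $p_c<1$, by the theorem of Duminil-Copin et al. [2020] on transitive graphs of superlinear growth. (For bounded degree, the bond and site versions of $p_c<1$ are equivalent.) By Corollary 1, *queries on such a graph are recoverable for every $\delta$ exactly when the graph has linear growth.*

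## 8 Related Work

Mohan et al. [2013] and Mohan and Pearl [2014] gave graphical conditions for recoverability, and Nabi et al. [2020] proved completeness for the full law. Definition 1 is a sparse form of the no-self-censoring model of Shpitser [2016] and Sadinle and Reiter [2017]. Appendix 10.1 localizes their identification argument and adds an error bound.

Malinsky et al. [2022] developed semiparametric inference for that model, assuming that complete records have probability bounded away from zero. Guo and Nabi [2026] construct weighting estimators for missing data DAGs and find sets of propensity scores that suffice for a given functional. These works treat a fixed number of variables. Weighting one pattern against another, as in (4), also underlies the pattern graphs of Chen [2022].

Minimax bounds for nonignorable missingness have been obtained in contamination models by Ma et al. [2024] and Verchand et al. [2026]. Salti and Berchenko [2020] find thresholds in a random graph formed from the observed entries of a data matrix. These results do not describe the cost of a query in a given m-graph.

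Several ideas in the proofs come from elsewhere. Hiding information in a parity is standard in secret sharing, and Mohan and Pearl [2014] use it in their collider-path counterexample. Percolation controls the uniqueness of Markov fields in van den Berg and Maes [1994]. Corollary 1 parallels the equivalence between $p_c<1$ and phase transitions on bounded-degree graphs in Häggström [2000]. A squared correlation serves as a percolation probability in the information bounds of Polyanskiy and Wu [2020]. Replacing the inputs of a multilinear polynomial by variables with the same first two moments is the starting point of Mossel et al. [2010].

## 9 Conclusion

A missingness graph carries quantitative information. The size of one percolation cluster determines the minimax error of probabilistic and causal queries, up to a constant factor in the error and an absolute factor in the response level. The resulting criteria are necessary and sufficient for every sparse graph in the blanket model.

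We have not determined the exact critical response level of a given graph. The lower bound also does not exclude gains from assumptions beyond Definition 1. Examples are restrictions on $P(V)$, ranges smaller than $2^d$, and the further independences implied by directed or bi-directed edges among indicators.

## References

J. van den Berg and C. Maes. Disagreement percolation in the study of Markov fields. *Annals of Probability*, 1994.

Y.-C. Chen. Pattern graphs: a graphical approach to nonmonotone missing data. *Annals of Statistics*, 2022.

H. Duminil-Copin, S. Goswami, A. Raoufi, F. Severo, and A. Yadin. Existence of phase transition for percolation using the Gaussian free field. *Duke Mathematical Journal*, 2020.

G. Grimmett. *Percolation*. Springer, second edition, 1999.

A. Guo and R. Nabi. Weighting-based identification and estimation in graphical models of missing data. arXiv:2602.10969, 2026.

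O. Häggström. Markov random fields and percolation on general graphs. *Advances in Applied Probability*, 2000.

T. Ma, K. A. Verchand, T. B. Berrett, T. Wang, and R. J. Samworth. Estimation beyond missing (completely) at random. arXiv:2410.10704, 2024.

D. Malinsky, I. Shpitser, and E. J. Tchetgen Tchetgen. Semiparametric inference for nonmonotone missing-not-at-random data: the no self-censoring model. *Journal of the American Statistical Association*, 2022.

K. Mohan and J. Pearl. Graphical models for recovering probabilistic and causal queries from missing data. *NIPS*, 2014.

K. Mohan, J. Pearl, and J. Tian. Graphical models for inference with missing data. *NIPS*, 2013.

E. Mossel, R. O'Donnell, and K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. *Annals of Mathematics*, 2010.

R. Nabi, R. Bhattacharya, and I. Shpitser. Full law identification in graphical models of missing data: completeness results. *ICML*, 2020.

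Y. Polyanskiy and Y. Wu. Application of the information-percolation method to reconstruction problems on graphs. *Mathematical Statistics and Learning*, 2020.

T. Richardson. Markov properties for acyclic directed mixed graphs. *Scandinavian Journal of Statistics*, 2003.

M. Sadinle and J. P. Reiter. Itemwise conditionally independent nonresponse modelling for incomplete multivariate data. *Biometrika*, 2017.

D. Salti and Y. Berchenko. Random intersection graphs and missing data. *AAAI*, 2020.

I. Shpitser. Consistent estimation of functions of data missing non-monotonically and not at random. *NIPS*, 2016.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

K. A. Verchand, A. Pensia, S. Haque, and R. Kuditipudi. High-dimensional estimation with missing data: statistical and computational limits. arXiv:2603.16712, 2026.

## 10 Appendix

In Sections 10.1 to 10.3, $c$ denotes a constant that depends only on $d,\kappa,\delta$ and may change from line to line.

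### 10.1 Estimating the odds

**Lemma 1.** *From $n$ records one can construct estimates $\hat o_i$ with values in $[\delta,1/\delta]$ such that*

$$\Delta_i(v)=\max_r|\log\hat o_i(v,r)-\log o_i(v,r)|$$

*satisfies $E\,\Delta_i(V)^2\le c/n$. The expectation is over the sample and an independent copy of $V$.*

*Proof.* For finite $U\subseteq I$, let $w_U^0(v)$ be $w_U$ evaluated with all other indicators at 0. This is well defined even for infinite $I$, because $w_U$ depends on finitely many variables and each of their configurations has positive probability. Define functions $\lambda_U$ by Möbius inversion of

$$\log w^0_U=\sum_{U'\subseteq U}\lambda_{U'}.$$

Let $1_{U'}$ be the pattern whose missing set is $U'$. For $i\notin U'$ we have $w^0_{U'\cup\{i\}}/w^0_{U'}=o_i(\cdot,1_{U'})$. Thus, for every $i\in U$,

$$\lambda_U(v)=\sum_{U'\subseteq U\setminus\{i\}}(-1)^{|U|-1-|U'|}\log o_i(v,1_{U'}). \tag{6}$$

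Let $B(i)=\{j:R_j\in Mb(R_i)\}$. Inverting (6) gives

$$\log o_i(v,r)=\sum_{U'\subseteq\{j\in B(i):\,r_j=1\}}\lambda_{U'\cup\{i\}}(v). \tag{7}$$

It therefore suffices to estimate each $\lambda_U$ with $1\le|U|\le d+1$ to mean squared error $c/n$, substitute in (7), and clip. We use induction on $|U|$, starting from $\lambda_\emptyset=0$.

By (6), $|\lambda_U|\le2^d\log(1/\delta)$. Since (6) holds for every $i\in U$, the function $\lambda_U$ depends only on

$$Z_U=V\cap\bigcap_{i\in U}Mb(R_i).$$

By (2), $Z_U$ contains no $V_i$ with $i\in U$. Put

$$Y_U=V\cap\bigcup_{i\in U}Mb(R_i),\qquad S=U\cup N(U)\cup\bigcup_{i\in U}B(i),$$

and consider the events $E_0=\{R_S=0\}$ and $E_1=\{R_U=1,\ R_{S\setminus U}=0\}$. The variables $Y_U$ are visible on $E_0$, and the variables $Z_U$ are visible on $E_1$. Moreover $P(E_1\mid V)=w_U^0\,P(E_0\mid V)$.

Let $g=\exp\sum_{U'\subsetneq U}\lambda_{U'}$, a function of $Y_U$. For each value $z$ of $Z_U$, we obtain $e^{\lambda_U(z)}=a(z)/b(z)$, where

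$$a(z)=P(E_1,z),\qquad b(z)=\sum_{y\sim z}P(E_0,y)\,g(y),$$

and $y\sim z$ ranges over the values of $Y_U$ that extend $z$. Every pattern on $S$ has probability at least $\delta^{|S|}$ given $V$. Hence $a(z),b(z)\ge P(z)/c$.

Form $\hat a,\hat b$ from empirical frequencies $\hat P$ and the inductive estimate $\hat g$. Let $\hat\lambda_U$ be $\log(\hat a/\hat b)$ clipped to $\pm2^d\log(1/\delta)$, or 0 if this is undefined. Then

$$|\hat\lambda_U(z)-\lambda_U(z)|\le c\,\frac{|\hat a(z)-a(z)|+|\hat b(z)-b(z)|}{P(z)}.$$

If both relative errors are at most $1/2$, this follows from the mean value theorem. Otherwise it follows from the clipping. Since $\hat g$ is bounded, Cauchy–Schwarz gives

$$\sum_zP(z)(\hat\lambda_U-\lambda_U)^2\le c\sum_z\frac{(\hat a-a)^2+\sum_{y\sim z}\big(\hat P(E_0,y)-P(E_0,y)\big)^2}{P(z)}+c\sum_yP(y)(\hat g-g)^2 .$$

The first sum has boundedly many terms, and each frequency in it has variance at most $P(z)/n$. The last sum has expectation at most $c/n$ by induction. ∎

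### 10.2 Proof of Theorem 1

The odds are recoverable by Lemma 1. By the definition of $w_T$,

$$E[J_{K(T)}w_T\mid V,R_{-T}]=J_{K(T)\setminus T}\,P(R_T=1\mid V,R_{-T}).$$

By (3), the right side equals $P(C=T\mid V,R_{-T})$. Averaging over $R_{-T}$ gives (4). Multiplying by $\mathbf 1\{Q=q\}$, taking expectations and summing over $T$ gives the last claim. ∎

### 10.3 Proof of Theorem 2

**Exploring the cluster.** Place the sites of $A$ in a queue. Repeatedly remove the first site and test whether it is missing. If it is, append, in a fixed order, those of its out-neighbors that have never been queued. When $C$ is finite, this process tests exactly the sites of $K(C)$. Under percolation, successive tests are independent. The first $s$ tests may all find missing sites, so for every $\eta\in(0,1)$,

$$\mathbb P_\eta(|C|\ge s)\ge(1-\eta)^s\qquad\text{for every integer }0\le s\le M. \tag{8}$$

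**Error for fixed $m$.** The case $n=1$ of (i) is trivial because $F_1=1$, so let $n\ge2$. Under $\mathbb P_{1/2}$, the events $\{C=T\}$ are disjoint and have probabilities $2^{-|K(T)|}$. Hence $|\mathcal T_m|\le4^m$.

Let $W=\sum_{T\in\mathcal T_m}J_{K(T)}w_T$, and define $\hat W$ likewise. Then $0\le\hat W\le(4/\delta)^m$. By (4), $E[W\mid V]=P(C\in\mathcal T_m\mid V)$.

Given $V$ and any set of other indicators, a site is missing with probability at most $1-\delta$. Revealing the sites in sequence therefore couples the missing set inside a sample of $\mathbb P_\delta$. The event $\{C\notin\mathcal T_m\}$ is increasing in the missing set, so

$$0\le P(Q=q)-E[\mathbf 1\{Q=q\}W]\le\varepsilon_m:=\mathbb P_\delta(C\notin\mathcal T_m).$$

Condition on the first half of the sample, and put

$$\Delta_T=\sum_{i\in T}\Delta_i(V),\qquad\Gamma=\delta^{-m}\sum_{T\in\mathcal T_m}E\Delta_T^2 .$$

If $\Delta_T\le1$, then $|\hat w_T-w_T|\le2w_T\Delta_T$. In every case $|\hat w_T-w_T|\le\delta^{-m}$. Therefore

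$$|\hat w_T-w_T|\le2w_T\Delta_T+\delta^{-m}\Delta_T^2 .$$

By (4) and Cauchy–Schwarz,

$$E|\hat W-W|\le2E\sum_{T\in\mathcal T_m}P(C=T\mid V)\,\Delta_T+\Gamma\le2\sqrt\Gamma+\Gamma .$$

If $\Gamma\le1$, the conditional bias before clipping is at most $\varepsilon_m+3\sqrt\Gamma$, and $E\hat W^2\le(4/\delta)^mE\hat W\le4(4/\delta)^m$. If $\Gamma>1$, the squared error after clipping is at most $1<\Gamma$. By Lemma 1, the mean of $\Gamma$ over the first half is at most $cm^2(4/\delta)^m/n$. Altogether,

$$E\big(\hat\theta-P(Q=q)\big)^2\le2\varepsilon_m^2+c\,(5/\delta)^m/n. \tag{9}$$

As $m\to\infty$, $\varepsilon_m$ tends to $\mathbb P_\delta(|C|=\infty)$. Letting $m$ grow slowly with $n$ proves (ii).

**Choice of $m$.** Let $\eta=\delta/8$, and take $m$ as in (i). Then $m\le M$, $\eta^{-m}\le n$ and $(1-\eta)/\eta\ge5/\delta$. By (8),

$$(5/\delta)^m/n\le\mathbb P_\eta(|C|\ge m)\,\eta^{-m}/n\le F_n(\eta).$$

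If $m=M$, every cluster belongs to $\mathcal T_m$, so $\varepsilon_m=0$.

Suppose $m<M$. If $|C|\le m$ but $|K(C)|>2m$, then at least $m+1$ of the first $2m+1$ tests find observed sites. Under $\mathbb P_\eta$ this has probability at most

$$\binom{2m+1}{m+1}\eta^{m+1}\le(4\eta)^{m+1}\le(1-\eta)^{m+1}\le\mathbb P_\eta(|C|>m).$$

Since $\eta^{-(m+1)}>n$ in this case,

$$\varepsilon_m\le\mathbb P_\eta(C\notin\mathcal T_m)\le2\,\mathbb P_\eta(|C|>m)\le2F_n(\eta).$$

Substituting in (9) and using $\varepsilon_m^2\le\varepsilon_m$ proves (i). ∎

### 10.4 Proof of Theorem 3

**Step 1: a reference law $P_0$.** Let the variables in $Q$ take values $\pm1$ and have any strictly positive joint law. Let $\mu$ be its smallest probability. For Theorem 3 we take the uniform law, so $\mu=2^{-|Q|}$. Everything constructed below is independent of $Q$ under $P_0$.

Put $\rho=(1-2\delta)/(1+2\delta)$. Independently for each site $i$ with $N(i)\setminus A\ne\emptyset$:

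- Draw $\sigma_i\in\{\pm1\}$ with mean $\rho$.
- Draw signs $b_{ij}$, for $j\in N(i)\setminus A$, uniformly subject to $\prod_jb_{ij}=\sigma_i$. We call them the *shares* of $i$.
- Set $\pi_i=\delta$ if $\sigma_i=1$, and $\pi_i=1/2$ otherwise.
- Set $\xi_i=\rho\sigma_i$ and $p_i=\rho^2$.

At every other site, set $\pi_i=\delta$ and $\xi_i=p_i=1$.

For $j\notin A$, let $V_j$ be the list of all shares $b_{ij}$ with second index $j$. It has at most $2^d$ values. Any variable not yet defined is independent noise. If a range is larger than needed, split values by independent randomization, leaving the queried values unsplit. This changes none of the conditional expectations below.

Given $V$, let the indicators be independent with $P_0(R_i=0\mid V)=\pi_i$. Since $\pi_i$ is a function of $V_{N(i)}$, we have $P_0\in\mathcal M_\delta(G)$. Direct calculation gives, at every site,

$$E_0\xi_i=E_0\xi_i^2=p_i\ge1-8\delta, \tag{10}$$

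$$E_0[\pi_i\xi_i^2]\le2\delta p_i,\qquad E_0[\pi_i(1-\xi_i)^2]\le(1-p_i)/2. \tag{11}$$

At a site with shares, $P_0(\sigma_i=1)=1/(1+2\delta)$, so $E_0[\pi_i\sigma_i]=0$. That is,

$$E_0[\xi_i\mid R_i=0]=0. \tag{12}$$

**Step 2: the percolation polynomial.** Fix $s\ge0$. Stop the exploration of Section 10.3 as soon as it has found $s$ missing sites. Let $\mathcal E_s$ be the finite set of possible runs that reach this point. A run $e\in\mathcal E_s$ finds a set $T_e$ of $s$ missing sites and a set $S_e$ of observed sites. Define

$$\varphi_e=\prod_{i\in T_e}\xi_i\prod_{i\in S_e}(1-\xi_i),\qquad p(e)=\prod_{i\in T_e}p_i\prod_{i\in S_e}(1-p_i),$$

and put $\Phi_s=\sum_{e\in\mathcal E_s}\varphi_e$ and $\theta_s=\sum_{e\in\mathcal E_s}p(e)$.

The number $\theta_s$ is the probability that $|C|\ge s$ when sites are missing independently with probabilities $p_i$. Hence $\theta_s\ge\mathbb P_{8\delta}(|C|\ge s)$.

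By (10), $E_0\varphi_e=E_0\varphi_e^2=p(e)$. Two distinct runs give opposite outcomes at some site $i$, and $E_0[\xi_i(1-\xi_i)]=0$. So the $\varphi_e$ are orthogonal, and

$$E_0\Phi_s=E_0\Phi_s^2=\theta_s. \tag{13}$$

**Step 3: a record reveals little about $\Phi_s$.** With $\|\cdot\|$ the norm of $L^2(P_0)$, we claim that

$$\big\|J_A\,E_0[\Phi_s\mid D]\big\|^2\le(4\delta)^s\theta_s. \tag{14}$$

The pairs (shares of $i$, $R_i$) are independent across $i$. Given $R$, the record reveals a fixed subset of the shares of each site. Hence the $\xi_i$ are independent given $D$. A proper subset of the shares of $i$ is uniform and independent of $(\sigma_i,R_i)$. By (12), therefore, $E_0[\xi_i\mid D]=0$ whenever $R_i=0$ and $R_j=1$ for some $j\in N(i)\setminus A$.

Suppose that $J_A=1$ and that some site tested in the run $e$ is missing in the record. Let $j$ be the first such site in the run. Then $j\notin A$, so $j$ was queued by an earlier site $i\in T_e$, and $R_i=0$ by the choice of $j$. It follows that $E_0[\varphi_e\mid D]=0$. Thus

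$$J_A\,E_0[\varphi_e\mid D]=J_A\,E_0[J_{T_e\cup S_e}\,\varphi_e\mid D].$$

By Jensen's inequality and (11),

$$\big\|J_AE_0[\varphi_e\mid D]\big\|^2\le E_0[J_{T_e\cup S_e}\varphi_e^2]\le(2\delta)^s2^{-|S_e|}p(e)=(4\delta)^s\,2^{-s-|S_e|}\,p(e).$$

The numbers $2^{-s-|S_e|}$ are the probabilities of the runs under fair coins, so they sum to at most 1. The triangle inequality and Cauchy–Schwarz now give (14).

**Step 4: two competing laws.** Let $\chi(Q)$ be the product of the signs in $Q$, and let $h=\mu\chi(Q)/P_0(Q)$. Then $|h|\le1$, and $h$ has mean zero given any proper subset of $Q$. For a function $\varphi\in L^2(P_0)$ of the shares, define

$$\frac{dP_\pm}{dP_0}=\frac{1+|\varphi|\pm h\varphi}{\nu},\qquad\nu=1+E_0|\varphi|.$$

These are probability densities. They are at least $1/\nu$ and depend only on $V$. So $P_\pm$ have the same mechanism as $P_0$ and belong to $\mathcal M_\delta(G)$. For every sign vector $q'$,

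$$P_\pm(Q=q')=P_0(Q=q')\pm\mu\,\chi(q')\,E_0\varphi/\nu. \tag{15}$$

The densities $\ell_\pm$ of the record, relative to its law under $P_0$, satisfy $\ell_\pm\ge1/\nu$ and

$$\ell_+-\ell_-=\frac2\nu\,h\,J_A\,E_0[\varphi\mid D]. \tag{16}$$

The Kullback–Leibler divergence between the two manifest distributions is therefore at most

$$E_0\big[(\ell_+-\ell_-)^2/\ell_-\big]\le4\big\|J_AE_0[\varphi\mid D]\big\|^2. \tag{17}$$

**Step 5: proof of (i).** Let $u_s=\min\{1,(4\delta)^{-s}/n\}$. If $\theta_s>0$, take

$$\varphi=\tfrac12\sqrt{u_s/\theta_s}\ \Phi_s .$$

By (13), $\nu\le3/2$. By (15), the two values of the query differ by some $\Delta\ge\frac23\mu\sqrt{u_s\theta_s}$. By (14) and (17), the divergence between the two samples of size $n$ is at most 1.

Any two laws satisfy $\int\min(dP,dP')\ge\frac12\exp(-KL(P,P'))$ (Tsybakov [2009], Lemma 2.6). For any estimate, the squared distances to the two query values sum to at least $\Delta^2/2$. The average of the two mean squared errors is thus at least $\Delta^2\exp(-1)/8$, which gives

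$$\mathrm{MSE}_n(\delta)\ge\mu^2u_s\theta_s/50\qquad\text{for every }s\ge0. \tag{18}$$

Let $s_0$ be the least $s$ with $u_s=1$. Splitting according to the value of $|C|$,

$$F_n(8\delta)\le u_{s_0}\theta_{s_0}+\sum_{s<s_0}2^{-s}u_s\theta_s\le3\sup_su_s\theta_s .$$

With (18), this gives $\mathrm{MSE}_n(\delta)\ge\mu^2F_n(8\delta)/150$.

**Step 6: proof of (ii).** For $s'\ge s$, each run in $\mathcal E_{s'}$ extends one run in $\mathcal E_s$ and conflicts with all the others. By (10), $E_0[\Phi_s\Phi_{s'}]=\theta_{s'}$, and so $\|\Phi_s-\Phi_{s'}\|^2=\theta_s-\theta_{s'}$. Hence $\Phi_s$ converges in $L^2$ to a limit $\varphi$, with

$$E_0\varphi=\lim_s\theta_s\ge\mathbb P_{8\delta}(|C|=\infty)>0.$$

Since $4\delta<1$, (14) gives $J_AE_0[\varphi\mid D]=0$. For this $\varphi$, the manifest distributions of $P_+$ and $P_-$ coincide by (16), and their query values differ by (15). ∎

### 10.5 Proofs of Corollaries 1 and 2

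If $p_c=1$, Theorem 2(ii) applies for every $\delta$. If $p_c<1$, Theorem 3(ii) applies whenever $8\delta<1-p_c$. This proves Corollary 1.

For Corollary 2, inequality (1) shows that each statistical property holds for every $\delta$ exactly when $F_n(\delta)$ has that property for every $\delta$. With $L_n=\log n/\log(1/\delta)$,

$$\mathbb P_\delta(|C|\ge L_n)\le F_n(\delta)\le\mathbb P_\delta(|C|>L_n/2)+n^{-1/2}.$$

This gives the second and third rows. Taking $n=|I|^k$ gives the fourth.

For the first row, $nF_n(\delta)\le\delta^{-M}$. Conversely, by (8),

$$\lim_{n\to\infty}nF_n(\delta)=\mathbb E_\delta\,\delta^{-|C|}\ge\big((1-\delta)/\delta\big)^M.$$

For $\delta<1/2$, this is bounded over the family only if $M$ is bounded. ∎

### 10.6 Proof of Theorem 4

**Upper bound.** Estimate every cell of $P(Q)$ as in Theorem 2 and substitute in (5), setting $0/0=0$. Write $a=P(y,x,z)$ and $b=P(x,z)$. The cell estimates are nonnegative, so $0\le\hat a\le\hat b$. Hence

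$$P(z)\Big|\frac{\hat a}{\hat b}-\frac ab\Big|\le P(z)\,\frac{|\hat a-a|+|\hat b-b|}{b}\le\frac{|\hat a-a|+|\hat b-b|}{\gamma}.$$

Replacing $P(z)$ by its estimate adds at most $|\hat P(z)-P(z)|$. The total error is thus at most $1+2/\gamma$ times the sum of the absolute cell errors. There are at most $\kappa^{|Q|}$ cells, so both parts of Theorem 2 carry over.

**Lower bound.** In Step 1 of Section 10.4, code $x$ and $y$ as $+1$. Let $Z$ be uniform, let $Y$ be an independent fair sign, and let

$$P_0(x\mid z)=\tfrac12+\tfrac14\chi(z),$$

where an empty product equals 1. Then $\mu=2^{-|Z|-3}$. Summing (15) over the values of $Y$ shows that $P_\pm$ give $(X,Z)$ the same law as $P_0$. Both therefore satisfy $P(x\mid z)\ge1/4\ge\gamma$. Their values of (5) differ by

$$\frac{2\mu E_0\varphi}{\nu}\,\Big|\sum_z\frac{\chi(z)}{P_0(x\mid z)}\Big|=\frac{2\mu E_0\varphi}{\nu}\cdot\frac43\,2^{|Z|}.$$

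This exceeds the separation used in Steps 5 and 6, so both parts of Theorem 3 carry over, with $c_1=\mu^2/150$. The corollaries follow as in Section 10.5. ∎
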